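\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\xtrue}{x^\natural}
\newcommand{\xhat}{\hat{x}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ostar}{\Omega^\star}
\newcommand{\re}{\operatorname{Re}}

\title{Learning Sub-Sampling Patterns for Basis Pursuit:\\ Competing with the Best Well-Conditioned Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a least-squares decoder, the best sub-sampling pattern for a set of training signals is found by sorting. With basis pursuit, patterns are learned by heuristics that come with no comparison to the best pattern. We give such a comparison for every signal distribution, every dictionary with $p$ atoms, and every list of $J$ candidate groups of samples, such as $k$-space lines. Suppose that some $n$ groups, suitably weighted, have squared condition number at most $\kappa$ on the descent cones of all but a $\delta$ fraction of the signals. From $m=O(\kappa n\log(eJ)/\delta)$ training signals and polynomially many convex programs, our learner finds $O(\kappa n\log p\log(pm))$ groups. From their noiseless samples, basis pursuit recovers a new signal exactly with probability $1-O(\delta)$. Versions hold for total variation, group and nuclear norms. When single frequencies are selected, a second learner also covers compressible signals and bounded noise. For redundant dictionaries, an overhead of some power of $\kappa$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a Euclidean variant of the condition number, we attain overhead $O(\kappa)$ and show that $\kappa^{1-\eta}$ is NP-hard.
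\end{abstract}

\section{Introduction}

Li and Cevher \cite{LC} proposed to choose the sub-sampling pattern in compressive magnetic resonance imaging (MRI) from training signals. For the least-squares decoder, they showed that it suffices to keep the frequencies of largest average energy, and that $O(n\log p)$ training signals are enough to learn $n$ frequencies out of $p$. They closed by proposing the same program for non-linear decoders such as basis pursuit.

That program has since become common practice \cite{Gozcu,Sanchez,Zibetti,Bahadir,Sherry}, but its theory faces two obstacles:
\begin{enumerate}
\item The recovery error is no longer a sum over frequencies. A frequency of negligible energy may identify the signal, and it may be useful only together with others.
\item The standard theory of compressive sampling gives \emph{sufficient} numbers of samples for particular random patterns. It does not compare them with the \emph{best} pattern for the signals at hand.
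\end{enumerate}

We show that the difficulty of the problem is governed by how well conditioned the competing pattern is. The conditioning is needed only on the descent cones of the signals that actually occur. Our contributions are as follows.
\begin{enumerate}
\item For exact recovery from noiseless samples, we learn a pattern whose size is within a factor $\kappa\cdot\mathrm{polylog}$ of every pattern with squared condition number $\kappa$ (Theorem \ref{thm_exact} and Corollary \ref{cor_bp}). The signal distribution is arbitrary, no incoherence is assumed, and samples may come in arbitrary groups. To our knowledge, this is the first approximation guarantee for learning a pattern for basis pursuit.
\item For patterns made of single frequencies, we also treat compressible signals and bounded noise (Theorem \ref{thm_stable}). This learner runs the decoder once per training signal, and increases the weight of the frequencies at which the reconstruction was wrong.
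\item For constant $\kappa$ and constant accuracy, both learners use $O(n\log J)$ training signals, where $J$ is the number of candidates. This is the order obtained in \cite{LC} for linear decoding.
\item We prove that the dependence on $\kappa$ is a computational necessity for redundant dictionaries. With Euclidean conditioning, the exponent of $\kappa$ that we attain is optimal (Theorem \ref{thm_hard}).
\end{enumerate}

\section{Review of Existing Approaches}

Let $B_1,\ldots,B_J$ be linear maps on $\CC^p$, which we call \emph{candidates}. A pattern is a set $\Omega\subset\{1,\ldots,J\}$, and it yields the data $y_i=B_i\xtrue$ for $i\in\Omega$. In the \emph{single-frequency} case of \cite{LC}, we have $J=p$ and $B_ix=(\FF x)_i$, where $\FF$ is the unitary Fourier transform. In practice, $B_i$ may return a whole line or spoke of $k$-space for all coils. Given a convex regularizer $R$, the decoder is
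\begin{equation}
\xhat\in\arg\min_x\{R(x): B_ix=y_i\text{ for all }i\in\Omega\}. \label{eq_bp}
\end{equation}
We say that $\Omega$ \emph{recovers} $\xtrue$ if $\xtrue$ is the only minimizer. For basis pursuit with a dictionary, one can let $x$ be the coefficient vector, take $R=\norm{\cdot}_1$, and absorb the dictionary into the $B_i$.

Patterns are currently chosen in three ways.
\begin{enumerate}
\item \emph{Energy ranking} \cite{LC,Baldassarre} is optimal for least squares, but it ignores what a non-linear decoder can infer.
\item \emph{Variable-density sampling} \cite{Lustig} is analyzed through local coherence \cite{KW}, sparsity in levels \cite{AHPR}, and support-dependent coherence of groups \cite{BBW,ABB}. These results weight the samples so that they estimate the full energy without bias.
\item \emph{Empirical risk minimization} for non-linear decoders is attacked by greedy search \cite{Gozcu,Sanchez}, by exchange heuristics \cite{Zibetti}, or by gradient methods \cite{Bahadir,Sherry}. Generalization bounds are available \cite{Gozcu}, but they do not control the optimization error.
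\end{enumerate}

The first two approaches can be far from optimal. Let the candidates be the rows of $I_p$ and of $tG$, where $t$ is tiny and $G$ has $O(s\log p)$ rows and the restricted isometry property. Let the signal have $s$ entries $\pm1$ in uniformly random positions. Energy and local coherence both favor the rows of $I_p$, and so need order $p$ samples. The rows of $G$ alone suffice, and Corollary \ref{cor_bp} finds a pattern of size $s\cdot\mathrm{polylog}(p)$.

Our tools have known origins. The outer loop is the iterative reweighting of Clarkson \cite{Clarkson}, as used for hitting sets by Br\"onnimann and Goodrich \cite{BG}. The rounding for groups combines Gross's golfing scheme \cite{Gross} with Maurey's empirical method \cite{Pisier}. Lemma \ref{lem_sample} is a variant of the optimistic rates of \cite{SST}, proved with a covering argument in the style of \cite{Zhang}. The hardness proof uses list decoding of labelings, as in \cite{ABSS}. A condition number plays a similar role in Natarajan's bound for sparse approximation \cite{Natarajan}.

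\section{Learning Data Triage for Non-Linear Decoders}

The training signals $x_1,\ldots,x_m$ and the test signal $\xtrue$ are independent draws from an unknown distribution $\PP$. The error of (\ref{eq_bp}) at a signal $x$ lies in
\[
H_x:=\{h:R(x+h)\le R(x)\}.
\]
The closed cone generated by $H_x$ is the \emph{descent cone} $C_x$ \cite{CRPW}. We write $\ip{\cdot}{\cdot}$ for the real part of the inner product, and we assume all quantities measurable. Logarithms are natural unless marked, and $C,C_0$ are absolute constants.

\medskip\noindent\textbf{Error Norms.}
Errors at $x$ are measured in a norm $\norm{\cdot}_x$, which the learner can evaluate when it is given $x$. Its dual is $\norm{\cdot}_{x,*}$. For $\tau\ge1$, we call a norm \emph{$\tau$-convex} if there is a continuous function $\psi$ from its unit ball to $[0,\tau]$ with
\begin{equation}
\psi\Big(\frac{g+h}{2}\Big)\le\frac{\psi(g)+\psi(h)}{2}-\frac{\norm{g-h}^2}{8}. \label{eq_psi}
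\end{equation}
We assume throughout that every $\norm{\cdot}_x$ is $\tau$-convex. The Euclidean norm has $\tau=1$. The main example is
\begin{equation}
\norm{h}_x^2=\norm{h}_2^2+R(h)^2/s, \label{eq_norm}
\end{equation}
where the sparsity level $s>0$ may depend on $x$.

\begin{lem}\label{lem_norm}
Let $N\ge3$, and let $\mathcal L\subset\CC^p\times\CC^{N\times N}$ be a linear subspace that projects onto $\CC^p$. Let $R(x)$ be the least nuclear norm of a matrix $Z$ with $(x,Z)\in\mathcal L$. Then the norm (\ref{eq_norm}) is $(4\log N)$-convex.
\end{lem}

Block-diagonal choices of $Z$ give the analysis and synthesis $\ell_1$-norms, total variation, group and tree norms, and sums of these.

\medskip\noindent\textbf{The Competing Patterns.}

\begin{defn}\label{def_cond}
Let $\kappa\ge1$. A pattern $\Omega$ is \emph{$(\kappa,\varepsilon)$-conditioned at $x$} if there are matrices $W_i$, which may depend on $x$, such that
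\begin{align}
\sum_{i\in\Omega}\norm{W_iB_ih}_2^2&\le\kappa\norm{h}_x^2 &&\text{for all }h\in\CC^p, \label{eq_up}\\
\sum_{i\in\Omega}\norm{W_iB_ih}_2^2&\ge\norm{h}_x^2-\varepsilon &&\text{for all }h\in H_x. \label{eq_low}
\end{align}
\end{defn}

For $R=\norm{\cdot}_1$ and the norm (\ref{eq_norm}), a small restricted isometry constant of order $2s$ gives this at every $x$. In that case $\kappa=O(1)$ and $\varepsilon=O(e_s(x)^2/s)$, where $e_s(x)$ is the $\ell_1$-error of best $s$-term approximation \cite[Ch.~4 and 6]{FR}. We need the property only at typical signals of $\PP$.

The learner knows neither the competing pattern nor its weights. We eliminate the weights by scoring candidate $i$ with the distance
\[
d_i(h):=\min\{\norm{h-h'}_x:B_ih'=0\}\le\norm{h}_x .
\]
Applying (\ref{eq_up}) to $h-h'$ gives
\begin{equation}
\norm{W_iB_ih}_2^2\le\kappa\,d_i(h)^2\qquad(i\in\Omega). \label{eq_key}
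\end{equation}
For single frequencies, $d_i(h)=\abs{(\FF h)_i}/\sigma_i$, where $\sigma_i:=\max\{\abs{(\FF h)_i}:\norm{h}_x\le1\}$.

\medskip\noindent\textbf{The Learner.}
Fix a budget $k\ge2$, and start with the uniform distribution $q_1$ on the candidates.
\begin{enumerate}
\item For $t=1,\ldots,m$, draw a pattern $\Omega_t$ from $q_t$, and compute scores $g_t\in[0,1]^J$ from $x_t$. Both are done by one of the two rules below. Then set $q_{t+1,i}\propto q_{t,i}(1+g_{t,i})$.
\item Return $\hat\Omega:=\Omega_t$ for a uniformly random $t\in\{1,\ldots,m\}$.
\item Use the fixed pattern $\hat\Omega$ for all future signals.
\end{enumerate}
In describing the rules, we write $x=x_t$ and $q=q_t$.

\medskip\noindent\textbf{The Certificate Rule (arbitrary candidates).}
Suppose that $\norm{h}_2\le\norm{h}_x\le K\norm{h}_2$ for all $x$ and $h$. Put
\[
r:=\lceil\log_2(6Kp^2m)\rceil,\qquad Q(h):=\Big(\frac{k}{256\tau}\sum_iq_i\,d_i(h)^2\Big)^{1/2}.
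\]
Let $\Omega_t$ be the union of $r$ independent batches, each consisting of $k$ independent draws from $q$. Take each of the $4p$ vectors $v=\pm e_j,\pm\mathrm{i}e_j$ in turn, and perform the following step once for each batch.

Maximize $\ip{v}{h}$ over all $h\in C_x$ with $\norm{h}_x\le4$ and $Q(h)\le1$. If the maximum exceeds $\norm{v}_{x,*}$, call a maximizer $h$ a \emph{witness}, set $g_{t,i}:=d_i(h)^2/\norm{h}_x^2$, and end the round. Otherwise, duality (Section \ref{sec_exact}) gives a decomposition
\begin{equation}
v=c+v_0+\sum_iq_iv_i,\qquad \norm{v_0}_{x,*}\le\frac{\norm{v}_{x,*}}4,\qquad \sum_iq_i\norm{v_i}_{x,*}^2\le\frac{k\norm{v}_{x,*}^2}{256\tau}, \label{eq_dec}
\end{equation}
in which $\ip{c}{\cdot}\le0$ on $C_x$ and $v_i\perp\ker B_i$. If the current batch is $i_1,\ldots,i_k$, replace $v$ by
\begin{equation}
v':=v_0+\sum_iq_iv_i-\frac1k\sum_{j=1}^kv_{i_j}. \label{eq_golf}
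\end{equation}
If the round produces no witness, set $g_t:=0$.

\medskip\noindent\textbf{The Decoder Rule (single frequencies).}
Here each sample may carry noise of modulus at most $\nu\ge0$. The constraints in (\ref{eq_bp}) are relaxed to $\abs{(\FF x)_i-y_i}\le\nu$. We use only that the error $h=\xhat-x$ satisfies
\begin{equation}
h\in H_x,\qquad \abs{(\FF h)_i}\le2\nu\quad(i\in\Omega). \label{eq_cons}
\end{equation}
So any decoder is allowed, with any sets $H_x\ni0$, as long as (\ref{eq_cons}) holds. The noise and the tie-breaking may depend on $x$ and $\Omega$, provided they follow the same law in training and in testing.

Fix an error scale $b\ge0$. Let $\Omega_t$ consist of the $\min\{k,p\}$ most probable indices under $q$, together with $k$ independent draws from $q$. Decode $x$ from $\Omega_t$, let $h$ be the error, and set
\[
g_{t,i}:=\frac{(\abs{(\FF h)_i}-2\nu)_+^2}{\sigma_i^2\max\{b,\norm{h}_x^2\}},\qquad\text{with }0/0:=0 .
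\]

\medskip\noindent\textbf{On Computing $\hat\Omega$:}
We count convex programs and treat their solutions as exact. The certificate rule solves $O(pr+J)$ of them per training signal. The decoder rule needs one decoder call, one norm evaluation and one Fourier transform per training signal. It also needs the $p$ dual norms $\sigma_i$, which are computed only once if the norm does not depend on $x$. Neither rule takes $n$ or $\kappa$ as input.

\section{Performance Analysis}

Probabilities and expectations involving $\hat\Omega$ are taken over the training signals, the learner's draws and the test signal. We begin with exact recovery.

\begin{thm}\label{thm_exact}
Let $\gamma\in(0,1]$. Suppose that some pattern $\Ostar$ of size $n\ge1$ is $(\kappa,0)$-conditioned at $x\sim\PP$ with probability at least $1-\delta$. If $k\ge768\,\tau\kappa n/\gamma$, then the certificate rule returns at most $kr$ candidates, and
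\[
\Pr\{\hat\Omega\text{ does not recover }\xtrue\}\le(1+\gamma)\delta+\frac{3\kappa n\log(eJ)}{m}.
\]
\end{thm}

For basis pursuit, the hypothesis can be stated without an auxiliary norm. Say that $\Omega$ has \emph{squared condition number at most $\kappa$ on $C_x$} if there are matrices $W_i$, possibly depending on $x$, with
\begin{equation}
\norm{h}_2^2\le\sum_{i\in\Omega}\norm{W_iB_ih}_2^2\le\kappa\norm{h}_2^2\qquad\text{for all }h\in C_x. \label{eq_cone}
\end{equation}

\begin{cor}\label{cor_bp}
Let $R=\norm{\cdot}_1$, let $p\ge3$, and let $\PP$ be any distribution on non-zero vectors. Suppose that some pattern of size $n$ satisfies (\ref{eq_cone}) with probability at least $1-\delta$. Then the certificate rule, with a suitable budget $k=O(\kappa n\log p)$, returns a pattern of size
\[
O\big(\kappa n\log p\,\log(pm)\big)
\]
that fails to recover $\xtrue$ with probability at most $2\delta+135\,\kappa n\log(eJ)/m$.
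\end{cor}

We next turn to approximate recovery from single frequencies. Given $\Ostar$ and $\kappa$, let $\mathcal E^\star(x)$ be the infimum of
\[
\varepsilon+4\nu^2\sum_{i\in\Ostar}\abs{W_i}^2
\]
over all $\varepsilon\in[0,\infty]$ and scalars $W_i$ that satisfy Definition \ref{def_cond} at $x$. By (\ref{eq_low}) and (\ref{eq_cons}), this is the bound on the squared error that the conditioning of $\Ostar$ provides. Put $\ell_b(u):=\min\{1,u/b\}$ for $b>0$, and $\ell_0(u):=\mathbf 1\{u>0\}$.

\begin{thm}\label{thm_stable}
Let $\gamma\in(0,1]$, and suppose that
\[
k\ge C\gamma^{-1}\kappa n\,(\tau\log^2k+\log m).
\]
If every $\norm{\cdot}_x$ is the Euclidean norm, suppose only that $k\ge6\kappa n/\gamma$. Then the decoder rule returns at most $2k$ frequencies, and for every pattern $\Ostar$ of size $n$,
\[
\EE\ell_b\big(\norm{\xhat-\xtrue}_{\xtrue}^2\big)\le(1+\gamma)\,\EE\ell_b\big(2\mathcal E^\star(\xtrue)\big)+\frac{6\kappa n\log(ep)}{m}.
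\]
\end{thm}

The choice $b=0$ bounds the probability of inexact recovery. If $b$ is an upper bound on the squared error, we obtain instead
\[
\EE\norm{\xhat-\xtrue}_{\xtrue}^2\le2(1+\gamma)\,\EE\mathcal E^\star(\xtrue)+\frac{6b\kappa n\log(ep)}m .
\]
By Lemma \ref{lem_norm}, this covers the wavelet plus total variation regularizer of \cite{Lustig} with $\tau=O(\log p)$.

One might hope to compete with all patterns, whatever their conditioning. The last result rules this out. An instance consists of a dictionary $D$ with $N$ atoms, given through the integer matrix $\FF D$, an explicit distribution on its atoms, and a number $n$. The candidates are single frequencies.

\begin{thm}\label{thm_hard}
Fix $\delta\in(0,1/2)$. In each of the two settings below, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some pattern of size $n$ is good at $x\sim\PP$ with probability at least $1-\delta$.
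\item Every pattern of size at most $An$ recovers $x\sim\PP$ with probability at most $\delta$.
\end{itemize}
\begin{enumerate}
\item[(a)] Here $R(x)=\min\{\norm{z}_1:Dz=x\}$, and ``good'' means $(\kappa,0)$-conditioned in the Euclidean norm. For any fixed $\eta\in(0,1)$ and every sufficiently large constant $\kappa$, one can take $A=\kappa^{1-\eta}$.
\item[(b)] Here $x$ is the coefficient vector, $R=\norm{\cdot}_1$, and ``good'' means (\ref{eq_cone}). One can take $\kappa=2^{\Theta(\sqrt{\log N})}$ and $A=\kappa^c$, for an absolute constant $c>0$.
\end{enumerate}
\end{thm}

Part (a) matches the overhead $O(\kappa)$ in the Euclidean case of Theorem \ref{thm_stable}. In part (b), $A$ exceeds every power of $\log N$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner improves the overhead of Corollary \ref{cor_bp} to $\kappa^{o(1)}$ times logarithmic factors.

\section{Discussions}

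The rule of \cite{LC} ranks frequencies by the energy of the \emph{signal}. The decoder rule reweights them by the energy of the \emph{reconstruction error}, divided by the largest value $\sigma_i^2$ that an error of unit norm can have there. This division lets the learner find weak but informative frequencies. Checking whether a pattern is well conditioned is a non-convex problem, and the learner never has to do it. Its own failures supply the directions in which the current distribution is deficient.

Several questions remain open. For groups of samples we prove only exact recovery from noiseless data. We do not know whether the logarithmic factors are optimal, or what the best exponent of $\kappa$ in Corollary \ref{cor_bp} is. Our hard instances use redundant dictionaries, so better guarantees may hold for a fixed wavelet basis. We have not optimized constants or run experiments.

\section{Proofs}

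We use the following consequence of (\ref{eq_psi}) twice. Let $\phi$ be $\psi$ plus a linear function, and let $g$ minimize $\phi$ over a compact convex subset of the unit ball. For every $g'$ in that subset, comparison with the midpoint of $g$ and $g'$ gives
\begin{equation}
\phi(g')\ge\phi(g)+\norm{g'-g}^2/4. \label{eq_grow}
\end{equation}

\subsection{Proof of Lemma \ref{lem_norm}}

Let $\varrho:=1+1/\log N$. Define $R_\varrho$ like $R$, with the Schatten $\varrho$-norm in place of the nuclear norm. H\"older's inequality gives $R_\varrho\le R\le eR_\varrho$. For $1\le\varrho\le2$, Ball, Carlen and Lieb \cite{BCL} proved that
\[
\norm{X}_\varrho^2+(\varrho-1)\norm{Y}_\varrho^2\le\tfrac12\big(\norm{X+Y}_\varrho^2+\norm{X-Y}_\varrho^2\big).
\]
Let $X+Y$ and $X-Y$ be optimal matrices for $g$ and $h$. Then
\[
R_\varrho\Big(\frac{g+h}2\Big)^2+\frac{R_\varrho(g-h)^2}{4\log N}\le\frac{R_\varrho(g)^2+R_\varrho(h)^2}{2}.
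\]
Hence $\psi(h):=\frac12\big(\norm{h}_2^2+e^2(\log N)R_\varrho(h)^2/s\big)$ satisfies (\ref{eq_psi}). On the unit ball, $\psi\le\frac12e^2\log N\le4\log N$. \qed

\subsection{The Reweighting Inequality}

\begin{lem}\label{lem_mw}
Let $\gamma\in(0,1]$, and let $a\in[0,\infty)^J$ satisfy $\norm{a}_1\le V$. Suppose that random variables $L_t\in[0,1]$ satisfy, for every $t$,
\[
\EE\ip{a}{g_t}\ge\EE L_t-\delta,\qquad \EE\ip{q_t}{g_t}\le\frac{\gamma}{3V}\,\EE L_t+\beta .
\]
Then $\bar L:=\frac1m\sum_t\EE L_t\le(1+\gamma)\delta+3V(\beta+m^{-1}\log J)$.
\end{lem}

\begin{proof}
The update gives
\[
1\ge q_{m+1,i}=\frac1J\prod_{t=1}^m\frac{1+g_{t,i}}{1+\ip{q_t}{g_t}} .
\]
Since $u\log2\le\log(1+u)\le u$ on $[0,1]$, we get $(\log2)\sum_tg_{t,i}\le\log J+\sum_t\ip{q_t}{g_t}$. Multiply by $a_i/m$, sum over $i$, and take expectations:
\[
\bar L-\delta\le\frac{V}{\log2}\Big(\frac{\log J}{m}+\frac{\gamma\bar L}{3V}+\beta\Big).
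\]
The claim follows from $3\log2\ge2$ and $(1-\gamma/2)^{-1}\le1+\gamma\le2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_exact}}\label{sec_exact}

Fix a round, condition on $q$ and $x$, and drop the subscript $x$ from the norms.

\emph{Step 1: The decomposition (\ref{eq_dec}) exists.} Suppose that the maximum in the rule is at most $\norm{v}_*$. By homogeneity,
\[
\ip{v}{h}\le\norm{v}_*\big(\norm{h}/4+Q(h)\big)\qquad(h\in C_x).
\]
So $v$ is a subgradient at $0$ of the right-hand side plus the convex indicator of $C_x$. The distance $d_i$ is the support function of $\{u\perp\ker B_i:\norm{u}_*\le1\}$. By the Cauchy--Schwarz inequality, $Q$ is therefore the support function of
\[
\Big\{\sum_iq_iu_i:\ u_i\perp\ker B_i,\ \sum_iq_i\norm{u_i}_*^2\le\frac{k}{256\tau}\Big\}.
\]
Both $\norm{\cdot}$ and $Q$ are finite, so the sum rule for subdifferentials gives (\ref{eq_dec}).

\emph{Step 2: Each batch halves the residual.} Let $\Phi(u):=\max_{\norm{g}\le1}\{\ip{u}{g}-\psi(g)\}$, with maximizer $g_u$. Then $\Phi(0)\le0$ and $\Phi(u)\ge\norm{u}_*-\tau$. By (\ref{eq_grow}),
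\[
\Phi(u+\xi)\le\Phi(u)+\ip{\xi}{g_u}+\max_{w\ge0}\{w\norm{\xi}_*-w^2/4\}=\Phi(u)+\ip{\xi}{g_u}+\norm{\xi}_*^2 .
\]
Let $\xi_1,\ldots,\xi_k$ be independent and centered. Apply this bound successively to the increments $\lambda\xi_j$, take expectations, and optimize over $\lambda>0$. The result is
\[
\EE\Big\lVert\sum_j\xi_j\Big\rVert_*\le2\Big(\tau\sum_j\EE\norm{\xi_j}_*^2\Big)^{1/2}.
\]
The current $v$ depends only on earlier batches. Condition on it, and take $\xi_j:=(\sum_iq_iv_i-v_{i_j})/k$. By (\ref{eq_dec}),
\[
\sum_j\EE\norm{\xi_j}_*^2\le\frac4k\sum_iq_i\norm{v_i}_*^2\le\frac{\norm{v}_*^2}{64\tau}.
\]
Hence $\EE\norm{v'}_*\le\norm{v}_*/4+\norm{v}_*/4=\norm{v}_*/2$.

\emph{Step 3: Failure without a witness is rare.} For the analysis, run all $4p$ chains, and set a chain to zero once it finds a witness. Each chain starts with $\norm{v}_*\le1$, so its final vector satisfies $\EE\norm{v^{\mathrm{end}}}_*\le2^{-r}$.

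Suppose that there is no witness, and that $\Omega_t$ does not recover $x$. Then some non-zero $h\in C_x$ has $B_ih=0$ for all $i\in\Omega_t$. By (\ref{eq_dec}) and (\ref{eq_golf}), every step satisfies $\ip{v}{h}\le\ip{v'}{h}$. One of the starting vectors has
\[
\ip{v}{h}\ge\frac{\norm{h}_2}{\sqrt{2p}}\ge\frac{\norm{h}}{K\sqrt{2p}},
\]
so its chain ends with $\norm{v^{\mathrm{end}}}_*\ge1/(K\sqrt{2p})$. By Markov's inequality and a union bound, this event has probability at most $4pK\sqrt{2p}\,2^{-r}\le1/m$.

\emph{Step 4: Witnesses are rare.} Let $L_t$ be the indicator that round $t$ finds a witness. A witness has $\norm{h}>1$ and $Q(h)\le1$. With $V:=\kappa n$, this gives
\[
\ip{q_t}{g_t}\le\frac{256\tau}{k}L_t\le\frac{\gamma}{3V}L_t .
\]
Let $a:=\kappa\mathbf 1_{\Ostar}$. If $\Ostar$ is $(\kappa,0)$-conditioned at $x_t$, then (\ref{eq_low}) extends to $C_{x_t}$ by homogeneity and continuity. Together with (\ref{eq_key}), it gives $\ip{a}{g_t}\ge L_t$. Thus $\EE\ip{a}{g_t}\ge\EE L_t-\delta$, and Lemma \ref{lem_mw} applies with $\beta=0$.

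The pattern $\Omega_t$ is independent of $x_t$. So the failure probability of $\hat\Omega$ on $\xtrue$ is the average of the failure probabilities of $\Omega_t$ on $x_t$. By Step 3, it is at most $\bar L+1/m$, which proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor_bp}}

Use the norm (\ref{eq_norm}), with $s$ the size of the support $S$ of $x$. Then we may take $\tau=4\log p$ and $K=\sqrt{1+p}$. Let $A$ be the stack of the matrices $W_iB_i$ in (\ref{eq_cone}).

Every $h\in H_x$ satisfies $\norm{h}_1\le2\norm{h_S}_1\le2\sqrt s\norm{h}_2$. Hence $\norm{h}_x^2\le5\norm{h}_2^2\le5\norm{Ah}_2^2$.

Now let $h$ be any vector with $\norm{h}_x\le1$, and put $u:=-\operatorname{sgn}(x)/\sqrt s$. For small $t>0$,
\[
\norm{x+t(u+h)}_1\le\norm{x}_1-t\sqrt s+t\norm{h}_1\le\norm{x}_1 .
\]
So $u$ and $u+h$ lie in $C_x$, and their Euclidean norms are at most $1$ and $2$. It follows that $\norm{Ah}_2\le3\sqrt\kappa$.

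The weights $\sqrt5\,W_i$ therefore make the pattern $(45\kappa,0)$-conditioned at $x$. Apply Theorem \ref{thm_exact} with $\gamma=1$. \qed

\subsection{Proof of Theorem \ref{thm_stable}}

We first show that a vector which is small on a random sample is small on average.

\begin{lem}\label{lem_sample}
Let $\norm{\cdot}$ be $\tau$-convex, let $f_1,\ldots,f_p$ be linear functionals of norm at most $1$, and let $t_1,\ldots,t_p\ge0$. Draw $k\ge2$ indices independently from $q$, and let $u\ge0$. With probability at least $1-e^{-u}$, every $h$ with $\abs{f_i(h)}\le t_i$ at all drawn indices satisfies
\[
\sum_iq_i(\abs{f_i(h)}-t_i)_+^2\le C_0\,\frac{\tau\log^2k+u}{k}\,\norm{h}^2 .
\]
\end{lem}

\begin{proof}
\emph{A cover.} Fix $2k$ indices and $\theta\in(0,1)$. We construct at most $(8k+1)^{36\tau/\theta^2}$ vectors with the following property: for each $h$ in the unit ball, one of them, $g$, has $\abs{f_i(h-g)}\le\theta/2$ at all $2k$ indices.

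Start with the unit ball as the current set, and let $g$ be the unique minimizer of $\psi$ on the current set. Suppose that $\abs{f_i(h-g)}>\theta/2$ at one of the indices. Then one of the four functionals $\varphi\in\{\pm\re f_i,\pm\operatorname{Im}f_i\}$ has $\varphi(h-g)\ge\theta/3$. Intersect the current set with $\{g':\varphi(g'-g)\ge\theta/3\}$, which contains $h$, and repeat.

By (\ref{eq_grow}), each step raises the minimum of $\psi$ by at least $\theta^2/36$. So there are at most $36\tau/\theta^2$ steps. The final $g$ is determined by the sequence of functionals, and there are at most $8k$ choices at each step. This gives the cover.

\emph{One scale.} For an integer $l\ge1$, let $\theta:=2^{-l}$ and
\[
\alpha_l:=\frac2k\log_2\Big(2^{l+1}e^u(2k+1)(8k+1)^{36\tau4^l}\Big).
\]
Call $i$ \emph{large} for $h$ if $\abs{f_i(h)}-t_i>\theta\norm{h}$. Let $E_l$ be the event that some $h\ne0$ satisfies the sampled constraints, while its large indices have $q$-measure above $\alpha_l$.

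Draw a second, independent sample of size $k$. Since $\alpha_lk\ge8$, Chebyshev's inequality shows the following. Given a first sample in $E_l$ and a corresponding $h$, the second sample contains at least $\alpha_lk/2$ large entries with probability at least $1/2$.

In that case, let $g$ cover $h/\norm{h}$ on the two samples. Consider the set of positions whose index $i$ satisfies
\[
\abs{f_i(g)}>t_i/\norm{h}+\theta/2 .
\]
This set avoids the first sample, and it has at least $\alpha_lk/2$ elements. For a fixed $g$, it is monotone in $\norm{h}$, so it takes at most $2k+1$ values.

Now swap the $j$-th entries of the two samples with probability $1/2$, independently for each $j$. This preserves their joint law. A fixed set of $w$ entries ends up entirely in the second sample with probability at most $2^{-w}$. Hence
\[
\Pr(E_l)\le2(2k+1)(8k+1)^{36\tau4^l}2^{-\alpha_lk/2}=2^{-l}e^{-u}.
\]

\emph{All scales.} With probability at least $1-e^{-u}$, no $E_l$ occurs. Let $h\neq0$ satisfy the sampled constraints, and put $l_0:=\lceil\log_2k\rceil$. The numbers $Y_i:=(\abs{f_i(h)}-t_i)_+/\norm{h}$ lie in $[0,1]$, so
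\[
\sum_iq_iY_i^2\le4^{-l_0}+\sum_{l=1}^{l_0}4^{1-l}\alpha_l\le C_0\,\frac{\tau\log^2k+u}{k}.\qedhere
\]
\end{proof}

We now verify the hypotheses of Lemma \ref{lem_mw}. Let $h$ be the error in round $t$, and write $x=x_t$. Put
\[
L_t:=\ell_b(\norm{h}_x^2)=\frac{\norm{h}_x^2}{\max\{b,\norm{h}_x^2\}},\qquad a:=2\kappa\mathbf 1_{\Ostar},\qquad V:=2\kappa n .
\]

Let $\varepsilon$ and $W_i$ satisfy Definition \ref{def_cond} for $\Ostar$ at $x$. By (\ref{eq_up}), we have $\abs{W_i}^2\le\kappa/\sigma_i^2$. Since $w^2\le2(w-2\nu)_+^2+8\nu^2$ for $w\ge0$, inequality (\ref{eq_low}) gives
\[
\norm{h}_x^2\le\sum_ia_i\frac{(\abs{(\FF h)_i}-2\nu)_+^2}{\sigma_i^2}+\varepsilon+8\nu^2\sum_{i\in\Ostar}\abs{W_i}^2 .
\]
Take the infimum over $\varepsilon$ and $W$, and divide by $\max\{b,\norm{h}_x^2\}$. This yields
\[
\ip{a}{g_t}\ge L_t-\ell_b(2\mathcal E^\star(x)).
\]
The cases $h=0$ and $\ell_b(2\mathcal E^\star(x))=1$ are immediate, because $\ip{a}{g_t}\ge0$.

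Next, condition on $q_t$ and $x$. Apply Lemma \ref{lem_sample} with $f_i(h)=(\FF h)_i/\sigma_i$, with $t_i=2\nu/\sigma_i$, and with $u=\log m$. By (\ref{eq_cons}), the error satisfies the sampled constraints. On the exceptional event we use $\ip{q_t}{g_t}\le1$. Thus
\[
\EE\ip{q_t}{g_t}\le C_0\frac{\tau\log^2k+\log m}{k}\,\EE L_t+\frac1m\le\frac{\gamma}{3V}\EE L_t+\frac1m,
\]
provided that $C\ge6C_0$.

In the Euclidean case, $\sigma_i=1$. The scores vanish on the most probable indices, and every other index has $q_{t,i}\le1/k$. So $\ip{q_t}{g_t}\le L_t/k\le\gamma L_t/(3V)$.

In both cases, Lemma \ref{lem_mw} applies with $\beta=1/m$ and $\delta=\EE\ell_b(2\mathcal E^\star(\xtrue))$. Since $\Omega_t$ is independent of $x_t$, the quantity $\bar L$ is the expected loss of $\hat\Omega$. \qed

\subsection{Proof of Theorem \ref{thm_hard}}

\emph{Constraint systems.} We reduce from systems of $M$ constraints over an alphabet of size $L$. Each constraint involves at most $d$ variables, where $d$ is a constant. The \emph{value} of a system is the largest fraction of its constraints that one assignment satisfies. We use two known results.
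\begin{itemize}
\item Let $d\ge3$, let $L\ge d$ be prime, and let $\epsilon>0$. It is NP-hard to distinguish value at least $1-\epsilon$ from value at most $L^{2-d}+\epsilon$. This is Chan's theorem \cite[Thm.~1.1]{Chan}, applied to the subgroup of arithmetic progressions in $\mathbb Z_L^d$. That subgroup is balanced and pairwise independent, and it has $L^2$ elements.
\item For some constant $d$ and for $L=2^{\Theta(\sqrt{\log M})}$, it is NP-hard to distinguish value $1$ from value at most $2/L$ \cite{DFKRS}.
\end{itemize}
In the first result, take $\epsilon\le\min\{\delta,L^{2-d}\}$. Discard the constraints that have no satisfying assignment; if they are more than half, the answer is already known. We must then distinguish value at least $1-\delta$ from value at most $\zeta$, where $\zeta=4L^{2-d}$ for (a) and $\zeta=4/L$ for (b).

Replace each variable $v$ by $\rho\deg(v)$ copies. Generate a random constraint by choosing an original constraint uniformly, and then a uniform copy of each of its variables. This preserves the value. If there are now $n_0$ variables, each occurs in the random constraint with probability at most $d/n_0$.

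Give the new constraints $e$ distinct names $\beta(e)\in\{\pm1\}^l$, with $l=O(\log(\rho M))$. Put $n_1:=1+l+dL+L^d$. Choose $\rho$ polynomially large, so that $n_0\ge n_1$, and let $n:=n_0+n_1\le2n_0$.

\emph{The matrix.} We define a matrix $T$ with entries in $\{0,\pm1\}$. It has $n_1$ \emph{header rows}, and one \emph{label row} for each pair of a variable and a symbol. Let $I_e$ be the set of label rows of the variables of $e$, so that $\abs{I_e}\le dL$. We view each satisfying assignment of $e$ as a set $S\subset I_e$ with $\abs{S}\le d$.

Each constraint $e$ has its own columns. We denote their coefficients by $z_\star$, by $c$, by $u_i$ and $u_i'$ for $i\in I_e$, and by $w_S$ for each satisfying assignment $S$. On these columns, the rows are as follows.
\begin{itemize}
\item The first $l+1$ header rows contain the vector $(1,\beta(e))$ in every column.
\item The other header rows compute the \emph{checks} $u_i+u_i'-c$ for $i\in I_e$, and $\sum_{i\in S}u_i-w_S-c$ for each $S$. Unused rows are zero. All constraints share these rows.
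\item Label row $i$ computes $u_i$ if $i\in I_e$, and is zero otherwise.
\end{itemize}
Let $z^e$ be the unit vector on the column $z_\star$ of $e$. The signal has coefficient vector $z^e$, where $e$ is the random constraint.

For (b), we take $\FF D=T$. For (a), $\FF D$ is $T$ with its header rows multiplied by $8ldL$. The first row shows that $R(Dz^e)=1$ in (a).

\emph{Small value.} Suppose that $\Omega$ contains no satisfying assignment of $e$. Set
\[
z_\star=0,\qquad c=1,\qquad u=\mathbf 1_{I_e\setminus\Omega},\qquad u'=1-u,\qquad w_S=\abs{S\setminus\Omega}-1,
\]
and let all other coefficients vanish. This vector is non-negative. Scale it to a vector $z$ with $\norm{z}_1=1$. Then $Tz$ and $Tz^e$ agree on the header and on $\Omega$, but they differ on some label row. So in both settings, $\Omega$ does not recover the signal.

Now let $\abs{\Omega}\le tn_0$, where $t:=\frac{\delta}{2d}\big(\frac{\delta}{2\zeta}\big)^{1/d}$. The label rows in $\Omega$ give each variable a list of symbols. The lists of a random constraint have expected total length at most $dt$. By Markov's inequality, all of them have length at most $2dt/\delta$, except with probability $\delta/2$.

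Suppose that $\Omega$ recovers the signal with probability above $\delta$. Then, with probability above $\delta/2$, the lists are this short and contain a satisfying assignment. Choosing a random symbol from each non-empty list satisfies an expected fraction of constraints greater than $\frac\delta2(\frac{\delta}{2dt})^d=\zeta$. Hence, if the value is at most $\zeta$, the second case of the theorem holds with $A=t/2$.

\emph{Large value.} Fix an assignment of value at least $1-\delta$. Let $\Ostar$ consist of the header and the $n_0$ label rows of this assignment. Fix a satisfied constraint $e$, and let $S\subset\Ostar$ be its satisfying assignment.

Take any complex $z$ with $\norm{z}_1\le1$, and put $y:=T(z-z^e)$. Let $\omega$ be the largest modulus of a header entry of $y$.

Average the first $l+1$ rows with the signs $(1,\beta(e))$. The resulting row equals $1$ on the columns of $e$, and has modulus at most $1-2/(l+1)$ on every other column. Its product with $z$ has real part at least $1-\omega$. Therefore
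\[
\sum_{j\text{ of }e}(\abs{z_j}-\re z_j)\le\omega,\qquad \sum_{j\text{ not of }e}\abs{z_j}\le l\omega .
\]
It follows that each check of $e$ has modulus at most $2l\omega$. Also, the label part of $y$ is within $l\omega$ of $u$ in the $\ell_1$-norm. The check for $S$, together with $\re w_S\ge-\omega$, gives $\re c\le\sqrt d\norm{y_S}_2+4l\omega$. The remaining checks then give
\begin{equation}
\abs{c}\le\xi,\qquad\abs{u_i}+\abs{u_i'}\le\xi,\qquad\abs{w_{S'}}\le(d+2)\xi,\qquad\text{where }\xi:=\sqrt d\norm{y_S}_2+7l\omega . \label{eq_xi}
\end{equation}

\emph{Conclusion of (a).} By (\ref{eq_xi}), the label part of $y$ has Euclidean norm at most
\[
\sqrt{dL}\,\xi+l\omega\le d\sqrt L\norm{y_S}_2+8ldL\,\omega .
\]
The last term is at most the norm of the rescaled header. Every $h\in H_{Dz^e}$ has the form $D(z-z^e)$ with $\norm{z}_1\le1$, and so
\[
\norm{h}_2^2\le3d^2L\sum_{i\in\Ostar}\abs{(\FF h)_i}^2 .
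\]
With constant weights, $\Ostar$ is thus $(3d^2L,0)$-conditioned in the Euclidean norm. Take $d=\lceil3/\eta\rceil$ and a prime $L$ between $\kappa/(6d^2)$ and $\kappa/(3d^2)$. Then $t/2$ is a constant multiple of $L^{1-2/d}$, which exceeds $\kappa^{1-\eta}$ for large $\kappa$.

\emph{Conclusion of (b).} For large instances, $l\le L$. The first row bounds $\abs{z_\star-1}$ by $\omega$ plus the total modulus of all other coefficients. With (\ref{eq_xi}), this gives
\[
\norm{z-z^e}_2\le\norm{z-z^e}_1\le L^{O(d)}\norm{y_{\Ostar}}_2 .
\]
By homogeneity and continuity, $\norm{h}_2\le L^{O(d)}\norm{(Th)_{\Ostar}}_2$ for all $h\in C_{z^e}$.

Conversely, each column of $T$ has at most $n_1+1$ non-zero entries, and $\norm{h}_1\le2\norm{h}_2$ on $C_{z^e}$. So $\norm{Th}_2\le2\sqrt{n_1+1}\,\norm{h}_2$ on that cone. Hence (\ref{eq_cone}) holds with $\kappa=L^{\Theta(d)}=2^{\Theta(\sqrt{\log N})}$. Finally, $t/2$ is a constant multiple of $L^{1/d}$, which is at least $\kappa^c$ for large instances. \qed

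\medskip
For a given pattern, the probability that it contains a satisfying assignment of the random constraint can be computed in polynomial time. Running a learner and testing its output in this way gives the consequence for randomized learners stated after Theorem \ref{thm_hard}.

\end{document}
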